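\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,dsfont}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\sat}{sat}
\newcommand{\one}{\mathds{1}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{exmp}{Example}[section]

\title{\LARGE\bf A short stability proof for proportional integral
control of distribution networks with state constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a corrected form of the theorem of Wei
and van der Schaft on saturated PI control of distribution networks. For
strictly convex storage energies, a radially unbounded controller
energy, and flow bounds computed by their rescaling algorithm, the
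storage stays above its lower bound. It reaches output agreement from all
feasible initial states with positive excess storage if and only if the
graph is weakly connected. The proof uses one energy inequality,
conservation of mass and Barbalat's lemma. Examples show that the printed
statement needs three corrections: their quadratic program cannot stand
in for the algorithm, the empty network must be excluded, and for a
nonconvex controller energy the controller state may converge only to a
set.
\end{abstract}

\section{INTRODUCTION}

A distribution network stores a commodity at the vertices of a directed
graph and moves it along the edges. Proportional-integral (PI)
controllers on the edges equalize the outputs of the vertices
\cite{Wei2013}, but on the way they may draw from a vertex that is
already empty. Wei and van der Schaft \cite{WS} therefore saturate the
flows that leave empty vertices. Their main result
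\cite[Theorem 11]{WS} asserts that the storage then respects its lower
bound, and that the trajectories converge to an element of the load
balancing set exactly when the graph is weakly connected.

Their proof, the only one known to us, computes the Filippov map of the
closed loop by product and transformation rules. It estimates a
set-valued Lie derivative by cases, applies LaSalle's principle to the
differential inclusion, and studies the invariant set through the Hessian
of the energy. The proof below needs no set-valued calculus, no
invariance principle and no second derivatives. It estimates the vector
field once and applies Barbalat's lemma twice.

Taken literally, the statement in \cite{WS} is false. We prove it with
three corrections, each justified by a counterexample.
\begin{enumerate}
\item The flow bounds are described in \cite{WS} both by a quadratic
program and by a rescaling algorithm, and the two are said, without
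proof, to agree. They need not agree, and the program can violate the
state constraint. Our theorem covers the algorithm, applied at every
vertex that is at or below its bound. Its convergence part also covers
the program, along all trajectories that respect the constraint.
\item The initial state in which every vertex is empty is excluded from
the convergence statement.
\item The storage converges to a point, but the full state in general
converges only to the load balancing \emph{set}. It converges to an
element of that set if the controller energy is strictly convex.
\end{enumerate}

The closest earlier work is \cite{WS} itself. From it we take the
Lyapunov function, the observation that cutting a flow out of an empty
vertex cannot add energy, and the idea that the saturation eventually
switches off. Barbalat's lemma is a standard substitute for LaSalle's
principle; for Filippov solutions see \cite{Fischer}. The proportional
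rationing in the algorithm is also the rule of the clearing model in
\cite{EN}. Well-posedness of flow networks with empty cells and constant
routing is studied in \cite{Como}, and regulation under input constraints
in \cite{Scholten}.

Section \ref{prelim} collects the tools, Section \ref{model} recalls the
model, and Section \ref{design} specifies the flow bounds. Section
\ref{stability} contains the theorem and its proof, followed by the
counterexamples, on which the proof does not depend. Section
\ref{conclusion} concludes.

\section{Preliminaries and notations}\label{prelim}

Let $\mathcal G$ be a directed graph with vertices $v_1,\dots,v_n$, edges
$e_1,\dots,e_m$ and no self-loops. Its incidence matrix $B$ has
$B_{ij}=1$ if $v_i$ is the head of $e_j$, $B_{ij}=-1$ if it is the tail,
and $B_{ij}=0$ otherwise. With $\one$ the all-ones vector we have
$\one^TB=0$, and weak connectedness of $\mathcal G$ is equivalent to
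$\ker B^T=\spa\one$. Vector inequalities are entrywise. For
$b\in[0,\infty]^m$, the vector $\sat(\mu;-b,b)$ has entries
$\operatorname{sign}(\mu_j)\min\{|\mu_j|,b_j\}$.

Let $X:\R^d\to\R^d$ be measurable and locally bounded. A \emph{Filippov
solution} of $\dot z=X(z)$ is a locally absolutely continuous curve with
$\dot z\in F[X](z)$ almost everywhere, where
\[
F[X](z)=\bigcap_{U,S}\overline{\mathrm{co}}\,X(U\setminus S),
\]
$U$ ranging over the neighborhoods of $z$ and $S$ over the null sets. A
\emph{trajectory} is a maximal forward solution. It \emph{converges to a
set} if it is bounded and all its limit points lie in that set. We quote
two classical facts.

\emph{Existence} \cite{Filippov,Cortes}: a trajectory starts at every
point, and a bounded trajectory is defined for all $t\ge0$.

\emph{Barbalat's lemma} \cite[Lemma 8.2]{Khalil}: if $g$ is uniformly
continuous on $[T,\infty)$ and $\int_T^t g$ has a finite limit as
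$t\to\infty$, then $g(t)\to0$.

Linear inequalities pass from a vector field to its trajectories. This
elementary fact will replace all computations with $F[X]$.

\begin{lemma}\label{transfer}
Let $p:\R^d\to\R^d$ and $q:\R^d\to\R$ be continuous, with $p^TX\le q$ on
an open set $O$. Then every trajectory satisfies $p(z)^T\dot z\le q(z)$
at almost all times at which $z\in O$. The same holds for equalities.
\end{lemma}

\begin{proof}
Fix $z\in O$ and $\varepsilon>0$. By continuity of $p,q$ and local
boundedness, $X$ maps a neighborhood of $z$ into the closed convex set
$\{w\mid p(z)^Tw\le q(z)+\varepsilon\}$, which therefore contains
$F[X](z)$. Let $\varepsilon\to0$. For an equality use both signs.
\end{proof}

\section{The network model with saturated PI controller}\label{model}

Let $x\in\R^n$ be the storage and $\eta\in\R^m$ the controller state,
with energies $H(x)=\sum_iH_i(x_i)$ and $H_c(\eta)$ of class $C^1$. Each
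$H_i$ is strictly convex with its minimum at $\gamma_i$. The outputs,
their differences along the edges, and the flows requested by the PI
controller are
\[
y=\nabla H(x),\quad \zeta=B^Ty,\quad \mu=-R\zeta-\nabla H_c(\eta),
\]
where $R$ is diagonal with positive diagonal entries. Note that $y_i$ has
the sign of $x_i-\gamma_i$. Given bounds
$\phi^+(x,\eta)\in[0,\infty]^m$, the closed loop \cite[(21)]{WS} is
\begin{equation}\label{loop}
\dot x=Bf,\qquad \dot\eta=\zeta,\qquad f=\sat(\mu;-\phi^+,\phi^+).
\end{equation}
We write $X=(Bf,\zeta)$ for its right-hand side, which is locally bounded
since $|f_j|\le|\mu_j|$. The control aim is to keep $x\ge\gamma$ and to
approach the load balancing set
\[
\mathcal E_{\rm tot}=\{(x,\eta)\mid \nabla H(x)=\alpha\one,\
\alpha>0,\ B\nabla H_c(\eta)=0\}.
\]

\section{The flow constraints}\label{design}

An edge $e_j$ \emph{leaves} $v_i$ if $B_{ij}\mu_j<0$ and \emph{enters}
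$v_i$ if $B_{ij}\mu_j>0$. A vertex $v_i$ is \emph{gray} if
$x_i\le\gamma_i$. In \cite{WS} gray means $x_i=\gamma_i$, and no color is
assigned below the bound. Some extension is needed, because Filippov
solutions would ignore a saturation that acts only on hyperplanes. We use
just two properties of the bounds:
\begin{itemize}
\item[(A)] $\phi_j^+=\infty$ unless $e_j$ leaves a gray vertex;
\item[(B)] $(Bf)_i\ge0$ whenever $v_i$ is gray.
\end{itemize}
The rescaling algorithm \cite[(22)]{WS} provides both.

{\bf Algorithm}: Start from $\phi^0=\mu$ and visit the vertices in a
fixed order in which each occurs infinitely often. Suppose step $k$
visits $v_i$. If $v_i$ is gray and $(B\phi^{k-1})_i<0$, obtain $\phi^k$
by multiplying the flows on the edges leaving $v_i$ by
\[
\frac{\sum_{e_j\text{ enters }v_i}|\phi_j^{k-1}|}
     {\sum_{e_j\text{ leaves }v_i}|\phi_j^{k-1}|}\in[0,1).
\]
Otherwise let $\phi^k=\phi^{k-1}$. Finally put
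\begin{equation}\label{bounds}
\phi_j^+=\begin{cases}
\lim_k|\phi_j^k|&\text{if $e_j$ leaves a gray vertex},\\
\infty&\text{otherwise}.
\end{cases}
\end{equation}

\begin{proposition}
The bounds (\ref{bounds}) are Borel functions of $(x,\eta)$ and satisfy
(A) and (B).
\end{proposition}

\begin{proof}
Each $\phi_j^k$ is Borel and moves monotonically from $\mu_j$ towards
$0$. Hence $\phi^k$ has a Borel limit, which by (\ref{bounds}) equals
$f$. Property (A) holds by definition. If $v_i$ is gray, then
$(B\phi^k)_i\ge0$ after each visit to $v_i$, and the limit along these
visits gives (B).
\end{proof}

\section{Stability analysis}\label{stability}

\begin{theorem}\label{main}
Let each $H_i\in C^1$ be strictly convex with minimum at $\gamma_i$, and
let $H_c\in C^1$ be radially unbounded. Consider (\ref{loop}) with the
bounds (\ref{bounds}), or with any Borel bounds satisfying (A) and (B).
Then

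(i) every trajectory with $x(0)\ge\gamma$ is defined and satisfies
$x(t)\ge\gamma$ for all $t\ge0$;

(ii) all trajectories with $x(0)\ge\gamma$, $x(0)\ne\gamma$ converge to
$\mathcal E_{\rm tot}$ if and only if $\mathcal G$ is weakly connected.
In that case $x(t)$ has a limit, and so does $\eta(t)$ if $H_c$ is
strictly convex.

Without (B), statement (ii) still holds for the trajectories that stay in
$\{x\ge\gamma\}$.
\end{theorem}

\begin{proof}
(i) By (B) and Lemma \ref{transfer}, $x_i$ is nondecreasing on every time
interval on which $x_i<\gamma_i$. So it cannot pass from $\gamma_i$ to a
smaller value. This is the only use of (B).

Let $V=H+H_c$ and $\delta=\max\{0,-y_1,\dots,-y_n\}$. At any state, if
$f_j\ne\mu_j$, then by (A) the edge $e_j$ leaves a vertex $v_a$ with
$y_a\le0$ and enters some vertex $v_b$, so that
\[
\zeta_j(f_j-\mu_j)=(|\mu_j|-|f_j|)(y_a-y_b)\le|\mu_j|\,\delta .
\]
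Therefore, on the whole state space,
\begin{equation}\label{energy}
\begin{aligned}
\nabla V^TX&=-\zeta^TR\zeta+\zeta^T(f-\mu)\\
&\le-\zeta^TR\zeta+\|\mu\|_1\delta .
\end{aligned}
\end{equation}
The last expression is continuous, and $\delta=0$ when $x\ge\gamma$.
Along our trajectory Lemma \ref{transfer} thus gives, almost everywhere,
\begin{equation}\label{balance}
\dot V\le-\zeta^TR\zeta,\qquad \one^T\dot x=0,\qquad \dot\eta=\zeta .
\end{equation}
So $x$ stays in the compact set $\{x\ge\gamma,\ \one^Tx=\one^Tx(0)\}$,
and $\eta$ stays in a sublevel set of $H_c$. The trajectory is bounded,
hence defined for all $t\ge0$.

(ii) \emph{Sufficiency.} A bounded trajectory has bounded velocity, so
every continuous function of the state is uniformly continuous in $t$. By
(\ref{balance}), $\int_0^\infty\zeta^TR\zeta\,dt<\infty$, and Barbalat's
lemma gives $\zeta\to0$.

Every limit point $\nu$ of $x(t)$ therefore satisfies
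$\nabla H(\nu)\in\ker B^T=\spa\one$ and $\one^T\nu=\one^Tx(0)$. For two
such points,
\begin{equation}\label{orth}
(\nu-\nu')^T\big(\nabla H(\nu)-\nabla H(\nu')\big)=0,
\end{equation}
so $\nu=\nu'$ by strict convexity. Thus $x(t)\to\nu$ with
$\nabla H(\nu)=\alpha\one$. Every $\nu_i-\gamma_i$ has the sign of
$\alpha$, and their sum $\one^T(x(0)-\gamma)$ is positive. Hence
$\alpha>0$ and $\nu>\gamma$.

From some time $T$ on we then have $x>\gamma$, and $\dot x=B\mu$ by (A)
and Lemma \ref{transfer}. The integral $\int_T^tB\mu=x(t)-x(T)$
converges, so Barbalat's lemma gives $B\mu\to0$. Consequently
$B\nabla H_c(\eta)=-B\mu-BR\zeta\to0$, and all limit points of the
trajectory lie in $\mathcal E_{\rm tot}$.

Two limit points of $\eta(t)$ differ by a vector in $\im B^T$, because
$\dot\eta=B^Ty$, and the gradients of $H_c$ at both lie in $\ker B$. If
$H_c$ is strictly convex, they coincide as in (\ref{orth}).

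\emph{Necessity.} Suppose $\mathcal G$ is not weakly connected. For small
$\varepsilon>0$ there is $x>\gamma$ with $y_i=\varepsilon$ on one
component and $y_i=2\varepsilon$ on the others. Let $\eta$ minimize
$H_c$. Then $\zeta=\mu=0$, which gives a constant trajectory outside
$\mathcal E_{\rm tot}$.
\end{proof}

\begin{remark}
The further hypotheses of \cite[Theorem 11]{WS}, such as $H\in C^2$ and
positive definiteness of the energies, were not used. Nor was uniqueness
of solutions: the conclusions hold for every trajectory.
\end{remark}

The following examples justify the three corrections.

\begin{exmp}[The quadratic program]
In \cite{WS} a gray vertex $v_i$ is called \emph{black} if $(B\mu)_i<0$,
or if it receives flow directly from a gray vertex with that property.
Let $J$ index the edges leaving black vertices. Up to a constant in the
cost, the program \cite[(19)]{WS} is
\begin{equation}\label{qp}
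\begin{aligned}
\min_\phi\ &\sum_{j\in J}\frac{\phi_j^2-\mu_j\phi_j}{|\mu_j|}\\
\text{s.t. }&(B\phi)_i=0\ \ (v_i\text{ black}),\quad
\phi_j=\mu_j\ \ (j\notin J).
\end{aligned}
\end{equation}
Its minimizer $\phi^*$ defines $\phi_j^+=|\phi_j^*|$ for $j\in J$ and
$\phi_j^+=\infty$ otherwise. (Where (\ref{qp}) is infeasible, put
$\phi^+=\infty$.) For each set of gray vertices these bounds are
semialgebraic in $\mu$, so they are Borel. They satisfy (A), and the last
sentence of Theorem \ref{main} applies to them. Statement (i), however,
fails.

Take $H=\frac12\|x\|^2$, $H_c=\frac12\|\eta\|^2$, $R=I$ and the edges
$e_1=(v_1,v_2)$, $e_2=(v_1,v_3)$, $e_3=(v_2,v_3)$. Start from
$x=(0,0,1)$ and $\eta=-(1,2,3)$, so that $\mu=(1,1,2)$. Both $v_1$ and
$v_2$ are black. The constraints force $\phi=(s,-s,s)$, with cost
$\frac52s^2-s$, so $s=\frac15$. The algorithm, in contrast, returns the
zero flow. Near this state only $v_1$ and $v_2$ can be gray, and at
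$\mu=(1,1,2)$ the four possibilities give
\[
\begin{array}{c|c|c}
\text{gray vertices}&f&(Bf)_1+(Bf)_2\\ \hline
\text{none}&(1,1,2)&-3\\
v_1&(0,0,2)&-2\\
v_2&(1,1,1)&-2\\
v_1,v_2&(1,1,1)/5&-2/5
\end{array}
\]
In each case $f$ is continuous in $\mu$ near $(1,1,2)$. So
$(Bf)_1+(Bf)_2\le-\frac15$ near the initial state, however the vertices
below their bound are colored. By Lemma \ref{transfer}, every trajectory
from this state has $x_1+x_2\le-t/5$ for small $t>0$.

Nor is it enough to impose the values of the algorithm only on $J$. On
the path $v_1\to v_2\to v_3\to v_4$, near $x=(0,0,0,1)$ and
$\mu=(3,2,1)$, the vertex $v_3$ is never black. The last edge is then
unsaturated, and $x_1+x_2+x_3$ becomes negative at once.
\end{exmp}

\begin{exmp}[The empty network]
Let $x(0)=\gamma$. For any bounds that maintain $x\ge\gamma$,
conservation of mass forces $x\equiv\gamma$, and then
$\eta\equiv\eta(0)$. If $B\nabla H_c(\eta(0))\ne0$, the trajectory does
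not approach $\mathcal E_{\rm tot}$, even if $\alpha=0$ is allowed.
\end{exmp}

\begin{exmp}[A controller state without a limit]
There exist $\Phi\in C^\infty(\R^2)$ and a bounded, nonconvergent
solution of $\ddot p+\dot p+\nabla\Phi(p)=0$. This is V\'eron's extension
of the example of Curry, Palis and de Melo; see
\cite[Corollary 9.2.2]{HJ}. By the equation, $\dot p$ is bounded as well.

Let $\mathcal G$ be the directed $3$-cycle, $H=\frac12\|x\|^2$ and
$R=\frac13I$. Let the columns of $Q\in\R^{3\times2}$ be an orthonormal
basis of $\one^\perp$, so that $B^TBQ=3Q$. Put
\[
\eta=\one+Qp,\qquad x=c\one+\tfrac13BQ\dot p,
\]
with $c$ so large that $x(t)>0$ for all $t$. Choose a smooth
$\chi:\R^3\to[0,1]$ with compact support in $\R^3\setminus\{0\}$, equal
to $1$ near the orbit of $\eta$. For large $K$ the function
\[
H_c(\eta)=\chi(\eta)\big(K+\tfrac13\Phi(Q^T\eta)\big)
+(1-\chi(\eta))\|\eta\|^2
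\]
is smooth, positive definite and radially unbounded. Along the curve we
have $\zeta=Q\dot p=\dot\eta$ and
$\mu=-\frac13Q(\dot p+\nabla\Phi(p))=\frac13Q\ddot p$, so $\dot x=B\mu$.
No vertex is ever gray. Hence this is a trajectory for all bounds
satisfying (A), under all the hypotheses of \cite{WS}, and $\eta(t)$ has
no limit.
\end{exmp}

\section{CONCLUSIONS}\label{conclusion}

The corrected theorem rests on two properties of the flow bounds: only
flows out of empty vertices are cut, and no empty vertex has a net
outflow. The second gives the state constraint. The first gives the
energy inequality (\ref{energy}), after which conservation of mass and
Barbalat's lemma yield load balancing on weakly connected graphs with
positive excess storage. The rescaling algorithm of \cite{WS} has both
properties, whereas the quadratic program guarantees only the first.

\end{document}
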